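# Step sizes in place of Lipschitz coupling: a sharp global convergence theorem for the alternating structure-adapted Bregman proximal gradient algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the alternating structure-adapted Bregman proximal (ASABP) gradient algorithm of Gao, Cai, Wang and Han for a coercive objective $F(x)+G(y)+H(x,y)$, where $F,G$ are relatively smooth and $H$ is biconvex and continuous on a closed product domain. Their global convergence theorem assumes the Kurdyka–Łojasiewicz property, the inclusion $\partial_xH\times\partial_yH\subset\partial H$, and a Lipschitz condition on a partial gradient of $H$. We keep the first two assumptions and remove the third. With comparable step sizes in the two blocks, the iterates have finite length if $\sum\tau_k\omega(\tau_k)<\infty$ for a problem-dependent modulus $\omega$, and their limit is critical if also $\sum\tau_k=\infty$. For semialgebraic data, the first condition can be replaced by $\sum\tau_k^p<\infty$ for all $p>1$, or for all $p>1/(1-\nu)$ when $\nabla H$ is locally $\nu$-Hölder with $0<\nu<1$. For nonincreasing step sizes, these explicit conditions are also necessary for convergence on all problems of the respective class. The analysis allows extrapolation for the kernels of the original theorem. For definable data it also covers entropy kernels on the orthant, though not Burg's entropy.

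**Keywords** Alternating minimization · Bregman distance · Nonsmooth coupling · Step size · Kurdyka–Łojasiewicz property

**Mathematics Subject Classification** 90C26 · 65K05 · 49J52

## 1 Introduction

Given nonempty open convex sets $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$, we are concerned with the problem

$$\min_{x\in\bar X,\ y\in\bar Y}\ \Phi(x,y)=F(x)+G(y)+H(x,y),\tag{1}$$

in which $F$ and $G$ are differentiable and possibly nonconvex, and $H$ is biconvex and possibly nonsmooth. Models of this form arise in matrix factorization [7], Poisson inverse problems [3, 13] and joint image reconstruction [12].

Proximal alternating minimization [2] and its linearized version PALM [7] treat two-block problems whose coupling term has a locally Lipschitz gradient. Nikolova and Tan [18] instead linearized $F$ and $G$ and kept $H$ in the subproblems. Gao, Cai, Wang and Han [13] combined this idea with Bregman distances to obtain the ASABP algorithm

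$$\begin{cases}x^{k+1}=\arg\min_{x\in\bar X}\big\{H(x,y^k)+\langle\nabla F(x^k),x\rangle+\frac1{\tau_k}D_h(x,x^k)\big\},\\ y^{k+1}=\arg\min_{y\in\bar Y}\big\{H(x^{k+1},y)+\langle\nabla G(y^k),y\rangle+\frac1{\sigma_k}D_\psi(y,y^k)\big\}.\end{cases}\tag{2}$$

Their main result [13, Theorem 3.11] gives finite length and convergence to a critical point, for strongly convex kernels whose gradients are Lipschitz on bounded sets. It requires the Kurdyka–Łojasiewicz (KL) property, the regularity condition

$$\partial_xH(x,y)\times\partial_yH(x,y)\subset\partial H(x,y)\quad\text{on }\operatorname{dom}H,\tag{R}$$

and a decomposition $H(x,y)=\phi(x,y)+w(x)$ such that, on bounded sets,

$$\|\nabla_x\phi(x,y)-\nabla_x\phi(x,y')\|\le\xi\|y-y'\|.\tag{3}$$

Scheme (2) never differentiates $H$, so (3) is needed only in the analysis. The two subproblems give information at $(x^{k+1},y^k)$ and at $(x^{k+1},y^{k+1})$, and (3) transports it to one point, where the KL inequality applies. This excludes couplings such as $\sqrt{x^2+y^4}$ and $\|Ax-By\|_p^p$ with $1<p<2$, although they satisfy (R).

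Later work has relaxed other parts of this theory. The multiblock method of [14] is analyzed through the Aubin property of partial subdifferentials, which is again a condition of Lipschitz type. Chen and So [9] and Chen, Fan and So [8] obtained iterate convergence for entropy-like kernels in one-block methods. Lai and Song [16] proved that bounded subgradient sequences of locally Lipschitz semialgebraic functions converge for decreasing steps of order $1/k$. Their theorem does not cover (2), since partial subgradients taken at two different points need not form a subgradient.

In this paper we show that (3) can be exchanged for a condition on the step sizes, and we determine that condition. Throughout, $\Phi$ is coercive, $H$ is continuous on a closed product domain, and $\tau_k/\sigma_k$ is bounded above and away from zero. Assume (R) and take kernels as in [13, Theorem 3.11].

- For every KL objective there is a modulus $\omega$ such that $\sum\tau_k\omega(\tau_k)<\infty$ implies finite length. This is always compatible with $\sum\tau_k=\infty$, which makes the limit critical. No differentiability of $H$ is used (Theorem 3.7(i)).
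- For data definable in a polynomially bounded o-minimal structure, $\sum\tau_k^p<\infty$ for all $p>1$ implies finite length. Under a $\nu$-Hölder version of (3), only the exponents $p>1/(1-\nu)$ are needed (Theorem 3.7(ii)). A self-tuning rule works without knowledge of $\nu$ (Corollary 3.9).
- For nonincreasing steps, these explicit conditions are necessary for convergence on the whole class. Thus $\tau_k=\sigma_k=\tau_0(k+1)^{-\gamma}$ works for all semialgebraic problems with Hölder exponent $\nu$ exactly when $\gamma+\nu\ge1$ (Corollary 4.2). Constant steps under (3) are the endpoint $(\nu,\gamma)=(1,0)$, and nonsmooth couplings are the endpoint $(0,1)$.

Theorem 3.7 contains [13, Theorem 3.11]. It also applies to the inertial variant of [13], for which convergence of the iterates was not proved there. For definable data it admits entropy kernels, and (R) can be weakened to a chain rule, in which case the limit is only guaranteed to be critical in each block.

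Section 2 collects the tools. Section 3 states the algorithm and proves the convergence theorem. Section 4 constructs the examples showing sharpness, and Sect. 5 concludes.

## 2 Preliminaries

We write $z=(x,y)$ and $e_+=\max\{e,0\}$. The limiting subdifferential and the normal cone [20] are denoted by $\partial$ and $N$, and $\operatorname{dist}(0,\emptyset)=+\infty$. A *modulus* is a nondecreasing function $\omega:\mathbb R_+\to\mathbb R_+$ with $\omega(t)\to0$ as $t\downarrow0$. The letter $C$ denotes positive constants that do not depend on the iteration index and may change from line to line.

### 2.1 Partial subdifferentials of the coupling term

We call $H:\mathbb R^n\times\mathbb R^m\to\mathbb R\cup\{+\infty\}$ *admissible* if it is biconvex, its domain is a nonempty closed product $\mathcal D_x\times\mathcal D_y$, and it is continuous on this domain. The sets $\partial_xH$ and $\partial_yH$ are the convex subdifferentials in the two variables.

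For $\nu\in(0,1]$, condition $(\mathrm M_\nu)$ means that on each bounded product subset of $\operatorname{dom}H$ there is $\xi>0$ with

$$|H(x,y)-H(x',y)-H(x,y')+H(x',y')|\le\xi\|x-x'\|\,\|y-y'\|^\nu .$$

By convention, $(\mathrm M_0)$ *imposes no condition*. By the mean value theorem, (3) implies $(\mathrm M_1)$, and a locally $\nu$-Hölder gradient implies $(\mathrm M_\nu)$.

**Lemma 2.1** *Let $H$ be admissible.*

(i) *The graphs of $\partial_xH$ and $\partial_yH$ are closed.*

(ii) *If $\mathcal D_x=\mathbb R^n$, then $\partial_xH$ is bounded on bounded subsets of $\operatorname{dom}H$. The same holds for $y$.*

(iii) *If $(\mathrm M_\nu)$ holds with $\nu>0$ and $B\subset\operatorname{dom}H$ is bounded, there is $\xi>0$ such that $\operatorname{dist}(p,\partial_xH(x,y))\le\xi\|y-y'\|^\nu$ whenever $(x,y),(x,y')\in B$ and $p\in\partial_xH(x,y')$.*

**Proof** The inclusion $p\in\partial_xH(x,y)$ means that $H(u,y)\ge H(x,y)+\langle p,u-x\rangle$ for all $u\in\mathcal D_x$. This inequality passes to limits, which gives (i). Taking $u=x+p/\|p\|$ for $p\ne0$ gives (ii).

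In (iii), for $u\in\mathcal D_x$ with $\|u-x\|\le1$ we have

$$H(u,y)-H(x,y)\ge\langle p,u-x\rangle-\xi\|y-y'\|^\nu\|u-x\|.$$

Hence $x$ minimizes the convex function $H(\cdot,y)-\langle p,\cdot\rangle+\xi\|y-y'\|^\nu\|\cdot-x\|$, and the sum rule gives the claim. □

### 2.2 Kernels and Bregman distances

For differentiable $f$, let $D_f(u,x)=f(u)-f(x)-\langle\nabla f(x),u-x\rangle$.

**Definition 2.2** Let $h$ be convex and continuous on $\bar X$ and differentiable on $X$.

(i) $h$ is of *Euclidean type* if $X=\mathbb R^n$ and, on every ball, $h$ is strongly convex and $\nabla h$ is Lipschitz. We set $W_h(x)=I$.

(ii) $h$ is of *entropy type* if $X=\mathbb R^n_{++}$ and $h(x)=\sum_ih_0(x_i)$, where $h_0\in C^2(0,\infty)$ and, for some rational $\beta\in[\frac12,1)$, the function $t^{2\beta}h_0''(t)$ is bounded above and away from zero on every interval $(0,R]$. We set $W_h(x)=\operatorname{Diag}(x_i^\beta)$.

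Examples of (ii) are $h_0(t)=t\log t$ and $h_0(t)=-\sqrt t$. Burg's entropy corresponds to $\beta=1$ and is excluded. Kernels of both types are strongly convex on bounded convex subsets of $X$.

As in [3, 13], the pair $(F,h)$ is *GL-smad* with constant $L$ if $Lh+F$ and $Lh-F$ are convex on $X$. For $F$ continuous on $\bar X$ and differentiable on $X$, this yields

$$|D_F(u,x)|\le LD_h(u,x),\qquad u\in\bar X,\ x\in X.\tag{4}$$

**Lemma 2.3** *Let $h$ be of either type, let $(F,h)$ be GL-smad, let $B\subset X$ be bounded, and let $M>0$. There is $C$ such that, for all $u,x\in B$ with $\|\nabla h(x)-\nabla h(u)\|\le M$,*

$$\|W_h(x)(\nabla f(x)-\nabla f(u))\|^2\le CD_h(u,x),\qquad f\in\{h,F\}.\tag{5}$$

**Proof** In the Euclidean case, take an open ball containing $B$. On it $h$ is strongly convex and $\nabla h$ is $L_1$-Lipschitz for some $L_1$. The functions $\frac{LL_1}2\|\cdot\|^2\pm F$ are then convex, so $\nabla F$ is $LL_1$-Lipschitz. (This implication holds on any open convex set: it is clear for $C^2$ functions and follows in general by mollification.) Strong convexity now gives (5).

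In the entropy case, let $B\subset(0,R)^n$. Since $2\beta\ge1$, we have $h_0''(t)\ge c/t$ on $(0,R]$ for some $c>0$. Thus $|\log(u_i/x_i)|\le M/c$. With $\Lambda=e^{1+M/c}$, both points lie in the open box

$$Q=\prod_i\big(x_i/\Lambda,\ \min\{\Lambda x_i,R\}\big).$$

Put $W=W_h(x)$. On $W^{-1}Q$, the Hessian of $h\circ W$ lies between two positive multiples of $I$ that do not depend on $x$. Bregman distances and the GL-smad property are invariant under this change of variables. The Euclidean argument, applied to $h\circ W$ and $F\circ W$, gives (5). □

### 2.3 Kurdyka–Łojasiewicz property and tame data

A proper lower semicontinuous function $f$ has the *KL property* at $\bar z$ if there are $\eta>0$ and a continuous concave $\varphi:[0,\eta)\to\mathbb R_+$, with $\varphi(0)=0$, $\varphi\in C^1(0,\eta)$ and $\varphi'>0$, such that

$$\varphi'(f(z)-f(\bar z))\operatorname{dist}(0,\partial f(z))\ge1$$

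for all $z$ near $\bar z$ with $0<f(z)-f(\bar z)<\eta$. It is a *KL function* if this holds at every point of $\operatorname{dom}\partial f$. If $f$ is constant on a compact set and has the KL property at each of its points, then one pair $(\eta,\varphi)$ works on a neighborhood of that set [7, Lemma 6].

We call the data of (1) *tame* if the restrictions of $F,G,H$ to the intersections of $\bar X,\bar Y,\operatorname{dom}H$ with closed balls are definable in one o-minimal structure on the real field [11]. Semialgebraic functions, real analytic functions and their sums are tame in a polynomially bounded structure, that of the globally subanalytic sets. We use the following facts.

- A definable function of $r>0$ is $C^1$, and constant or strictly monotone, for small $r$. A definable family of nonempty sets has a definable selection [11].
- In a polynomially bounded structure, such a function either vanishes for small $r$ or is asymptotic to $ar^\vartheta$ as $r\downarrow0$, with $a\ne0$ and $\vartheta\in\mathbb R$ [17].
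- The domain of a definable lower semicontinuous $f$ is a finite disjoint union of definable $C^1$ manifolds $\mathcal M$ on which $f$ is $C^1$, such that every $p\in\partial f(z)$, $z\in\mathcal M$, projects onto $T_z\mathcal M$ as the gradient of $f|_{\mathcal M}$ [4, Proposition 4 and Corollary 9].

**Definition 2.4** A tame admissible $H$ satisfies the *partial chain rule* if, for every bounded definable curve $z:(0,1)\to\operatorname{dom}H$ and all small $r>0$,

$$(H\circ z)'(r)=\langle p,z'(r)\rangle\quad\text{for all }p\in\partial_xH(z(r))\times\partial_yH(z(r)).$$

This is the conservativity of Bolte and Pauwels [5], required only along definable curves. It follows from (R). Indeed, restrict $H$ to a large ball. For small $r$ the curve lies in one manifold $\mathcal M$, and the last fact above applies.

**Example 2.5** (i) The convex function $\sqrt{x^2+y^4}$ satisfies (R), since it is differentiable off the origin and $[-1,1]\times\{0\}$ lies in its subdifferential at the origin. It satisfies no $(\mathrm M_\nu)$ with $\nu>0$, as $(x,y)=(t^2,t)$ and $(x',y')=(0,0)$ show.

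(ii) The joint total variation $H(x,y)=\sum_j\|(A_jx,B_jy)\|$ may violate (R), but it satisfies the partial chain rule. Along a definable curve and for small $r$, the vector $(A_jx(r),B_jy(r))$ is either never zero or identically zero. In the first case the $j$th term is differentiable. In the second, its partial subgradients lie in the ranges of $A_j^T$ and $B_j^T$, which are orthogonal to $x'(r)$ and $y'(r)$.

## 3 Algorithm and convergence

The following assumption is in force throughout this section.

**Assumption 3.1** (i) Each of $h,\psi$ is of Euclidean or entropy type. The functions $F,G$ are $C^1$ on neighborhoods of $\bar X,\bar Y$, and $(F,h)$, $(G,\psi)$ are GL-smad with constants $L_h,L_\psi>0$.

(ii) $H$ is admissible. Moreover, $\mathcal D_x=\mathbb R^n$ if $h$ is of entropy type, and $\mathcal D_y=\mathbb R^m$ if $\psi$ is.

(iii) $\Phi$ is coercive on $Z=(\bar X\times\bar Y)\cap\operatorname{dom}H$.

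A point $z=(x,y)\in Z$ is *partially critical* if

$$0\in\nabla F(x)+\partial_xH(z)+N_{\bar X}(x),\qquad 0\in\nabla G(y)+\partial_yH(z)+N_{\bar Y}(y).$$

Under (R), such a point is *critical* in the sense of [13], that is, $0\in(\nabla F(x),\nabla G(y))+\partial H(z)+N_{\bar X\times\bar Y}(z)$.

### 3.1 The ASABP algorithm with optional extrapolation

---

**Algorithm 1**

Fix $\varrho\in[0,1)$, $\kappa\ge1$ and $z^{-1}=z^0\in(X\times Y)\cap\operatorname{dom}H$. Put $\tau_{-1}=\sigma_{-1}=1$. For $k=0,1,\dots$:

1. Choose $0<\tau_k<1/L_h$ and $0<\sigma_k<1/L_\psi$ with $\kappa^{-1}\le\tau_k/\sigma_k\le\kappa$.

2. Choose $\bar x^k=x^k+\alpha_k(x^k-x^{k-1})$ and $\bar y^k=y^k+\alpha_k'(y^k-y^{k-1})$, where $\alpha_k,\alpha_k'\in[0,1]$ and the coefficient of an entropy block is zero, such that

$$\begin{aligned}\big(\tfrac1{\tau_k}+L_h\big)D_h(x^k,\bar x^k)&\le\tfrac{\varrho}{\tau_{k-1}}D_h(x^{k-1},x^k),\\ \big(\tfrac1{\sigma_k}+L_\psi\big)D_\psi(y^k,\bar y^k)&\le\tfrac{\varrho}{\sigma_{k-1}}D_\psi(y^{k-1},y^k).\end{aligned}\tag{6}$$

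3. Compute

$$\begin{aligned}x^{k+1}&=\arg\min_{x\in\bar X}\big\{H(x,y^k)+\langle\nabla F(\bar x^k),x\rangle+\tfrac1{\tau_k}D_h(x,\bar x^k)\big\},\\ y^{k+1}&=\arg\min_{y\in\bar Y}\big\{H(x^{k+1},y)+\langle\nabla G(\bar y^k),y\rangle+\tfrac1{\sigma_k}D_\psi(y,\bar y^k)\big\}.\end{aligned}$$

---

**Remark 3.1** For $\varrho=0$ this is (2). For kernels of Euclidean type it includes the inertial algorithm IASABP of [13], under the restriction $\theta<\min\{\alpha(h)\underline\tau/\bar\tau,\ \alpha(\psi)\underline\sigma/\bar\sigma\}$ imposed there on the line search parameter. Here $\alpha(\cdot)$ is the symmetry coefficient, and the bars denote bounds on the step sizes. Indeed, the line search bounds the first left-hand side in (6) by $\frac\theta{\tau_k}D_h(x^k,x^{k-1})\le\frac{\theta}{\alpha(h)\tau_k}D_h(x^{k-1},x^k)$, and similarly for $y$.

The algorithm is well defined. By (4), the strictly convex objective of the $x$-subproblem majorizes $\Phi(\cdot,y^k)$ up to a constant, so it has a unique minimizer. In an entropy block this minimizer lies in $X$, because $h_0'(0+)=-\infty$ and $H(\cdot,y^k)$ is finite everywhere. Thus

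$$p^k+\nabla F(\bar x^k)+\tfrac1{\tau_k}\big(\nabla h(x^{k+1})-\nabla h(\bar x^k)\big)=0\quad\text{for some }p^k\in\partial_xH(x^{k+1},y^k).\tag{7}$$

The $y$-subproblem gives the analogous relation at $z^{k+1}$.

### 3.2 Descent estimates and criticality of the limit

Let $K=\{z\in Z:\Phi(z)\le\Phi(z^0)\}$, a compact set. With a scaling as in [8, 9], define the partial slopes

$$S_1(z)=\operatorname{dist}\big(0,W_h(x)(\nabla F(x)+\partial_xH(z))\big),\qquad S_2(z)=\operatorname{dist}\big(0,W_\psi(y)(\nabla G(y)+\partial_yH(z))\big).$$

Both are lower semicontinuous on $Z$. Indeed, along a convergent sequence with bounded slopes, nearly minimizing subgradients are bounded, by Lemma 2.1(ii) in an entropy block and trivially otherwise. Lemma 2.1(i) then applies.

We also set

$$d_k=\|z^{k+1}-z^k\|,\qquad e_k=\tfrac1{\tau_k}D_h(x^k,x^{k+1})+\tfrac1{\sigma_k}D_\psi(y^k,y^{k+1}),\qquad e_{-1}=0,$$

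$$J_k=\Phi(z^k)+\tfrac{1+\varrho}2e_{k-1},\qquad\Delta_k=J_k-J_{k+1}.$$

**Lemma 3.2** *The points $z^k$ and $(x^{k+1},y^k)$ lie in $K$, and*

$$\Delta_k\ge\tfrac{1-\varrho}2(e_k+e_{k-1}).\tag{8}$$

*The sequences $J_k$ and $\Phi(z^k)$ have a common finite limit $\Phi^*$, and $d_k\to0$. With $g_k=\sqrt{\Delta_k/\tau_k}$,*

$$d_k\le C\tau_kg_k,\qquad S_1(x^{k+1},y^k)+S_2(z^{k+1})\le Cg_k.\tag{9}$$

**Proof** We begin as in [13, Lemma 3.3]. Convexity, (7) and the three point identity give

$$\begin{aligned}H(x^{k+1},y^k)-H(z^k)\le{}&\langle\nabla F(\bar x^k),x^k-x^{k+1}\rangle\\&+\tfrac1{\tau_k}\big(D_h(x^k,\bar x^k)-D_h(x^k,x^{k+1})-D_h(x^{k+1},\bar x^k)\big).\end{aligned}$$

By (4),

$$F(x^{k+1})-F(x^k)\le\langle\nabla F(\bar x^k),x^{k+1}-x^k\rangle+L_hD_h(x^{k+1},\bar x^k)+L_hD_h(x^k,\bar x^k).$$

Adding these inequalities and using $\tau_kL_h<1$ and (6), we obtain

$$\Phi(x^{k+1},y^k)+\tfrac1{\tau_k}D_h(x^k,x^{k+1})\le\Phi(z^k)+\tfrac\varrho{\tau_{k-1}}D_h(x^{k-1},x^k)\le J_k.$$

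The first inequality and its counterpart for $y$ yield $\Phi(z^{k+1})+e_k\le\Phi(z^k)+\varrho e_{k-1}$, which is (8). Since $J_k\le J_0=\Phi(z^0)$, the stated points lie in $K$. As $\Phi$ is bounded on $K$, the sequence $J_k$ converges and $e_k\to0$.

Strong convexity on bounded sets and $\sigma_k\le\kappa\tau_k$ give $d_k^2\le C\tau_ke_k\le C\tau_k\Delta_k$. This is the first part of (9), and it implies $d_k\to0$.

Next, $D_h(\bar x^k,x^{k+1})\le C\tau_k\Delta_k$. In an entropy block this follows from $\bar x^k=x^k$. In a Euclidean block, $D_h$ is comparable to the squared distance on bounded sets, so

$$D_h(\bar x^k,x^{k+1})\le C\big(D_h(x^k,\bar x^k)+D_h(x^k,x^{k+1})\big)\le C\tau_k(e_{k-1}+e_k).$$

The differences $\nabla h(x^{k+1})-\nabla h(\bar x^k)$ are bounded; in an entropy block this follows from (7) and Lemma 2.1(ii). We may therefore apply Lemma 2.3 to

$$p^k+\nabla F(x^{k+1})=\nabla F(x^{k+1})-\nabla F(\bar x^k)-\tfrac1{\tau_k}\big(\nabla h(x^{k+1})-\nabla h(\bar x^k)\big).$$

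It gives $S_1(x^{k+1},y^k)\le C(1+1/\tau_k)\sqrt{\tau_k\Delta_k}\le Cg_k$. In the same way, $S_2(z^{k+1})\le C\sqrt{\Delta_k/\sigma_k}\le Cg_k$. □

**Proposition 3.3** *If $z^k\to z^*$ and $\sum\tau_k=\infty$, then $z^*$ is partially critical.*

**Proof** We treat the $x$-block, the other being identical. Since $\sum\tau_kg_k^2<\infty$, we have $\liminf g_k=0$. By (9) and lower semicontinuity, $S_1(z^*)=0$. This settles the Euclidean case.

In the entropy case we use the familiar averaging argument for mirror methods (compare [8, Lemma 1]). Put $T_j=\sum_{k<j}\tau_k$. Summing (7) gives

$$v^j:=\frac1{T_j}\sum_{k<j}\tau_k\big(p^k+\nabla F(x^k)\big)=\frac{\nabla h(x^0)-\nabla h(x^j)}{T_j}.$$

By Lemma 2.1, the vectors $p^k+\nabla F(x^k)$ approach the compact convex set $\nabla F(x^*)+\partial_xH(z^*)$. Since $T_j\to\infty$, the averages $v^j$ have a cluster point $v$ in this set. For $u\in X$, monotonicity of $\nabla h$ gives

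$$\langle v^j,u-x^j\rangle\ge T_j^{-1}\langle\nabla h(x^0)-\nabla h(u),u-x^j\rangle\to0.$$

Hence $-v\in N_{\bar X}(x^*)$. □

### 3.3 Global convergence

**Assumption 3.2** One of the following holds.

(a) Both kernels are of Euclidean type, $\Phi$ is a KL function, and (R) holds.

(b) The data are tame and $H$ satisfies the partial chain rule, as it does under (R).

We speak of the *polynomial case* when (b) holds in a polynomially bounded structure.

A *gauge* is a continuous nondecreasing function $\chi:[0,\eta]\to\mathbb R_+$, with $\eta>0$, such that $\chi(0)=0$, $\chi>0$ on $(0,\eta]$, and $\int_0^\eta dr/\chi(r)<\infty$. We first bound the two partial slopes at a single point.

**Lemma 3.4** *Suppose that Assumption 3.2 holds. For every $c\in\mathbb R$ there is a gauge $\chi$ such that*

$$\chi(\Phi(z)-c)\le S_1(z)+S_2(z)\qquad\text{for }z\in K\text{ with }c\le\Phi(z)\le c+\eta.\tag{10}$$

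*In the polynomial case one can take $\chi(r)=r^\vartheta$ with a rational $\vartheta\in(0,1)$.*

**Proof** Suppose (a). Then $\operatorname{dist}(0,\partial\Phi)\le S_1+S_2$. The graph of $\partial\Phi$ is closed, because $\Phi$ is continuous on its closed domain. Hence $\operatorname{dist}(0,\partial\Phi)$ is bounded away from zero near each point of $Z\setminus\operatorname{dom}\partial\Phi$, and the KL property holds there too.

Choose one function $\varphi$ for a neighborhood of the compact set $K\cap[\Phi=c]$. For small $\eta$, this neighborhood contains $K\cap[c\le\Phi\le c+\eta]$; if the former set is empty, so is the latter. Take $\chi(r)=\min\{1/\varphi'(r),\sqrt r\}$ for $r>0$.

Suppose (b). We adapt Kurdyka's curve selection argument [15]. The function

$$\mu(r)=\inf\big(\{1\}\cup\{S_1(z)+S_2(z):z\in K,\ \Phi(z)=c+r\}\big)$$

is definable, so it has a limit as $r\downarrow0$. If the limit is positive, take $\chi(r)=\sqrt r$ and a small $\eta$.

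Otherwise $\mu$ is continuous, nondecreasing and less than one for small $r>0$. The infimum is attained, by compactness and lower semicontinuity. Choose a definable curve $z(r)\in K$ of minimizers. For small $r$, its coordinates are $C^1$ and monotone, and each coordinate in an entropy block is positive or identically zero.

Put $\hat z_i=z_i$ in a Euclidean block, and $\hat z_i=z_i^{1-\beta}/(1-\beta)$ in an entropy block with exponent $\beta$. Then $z'=W\hat z'$, where $W=\operatorname{Diag}(W_h(x),W_\psi(y))$. Differentiating $\Phi(z(r))=c+r$ by the partial chain rule gives

$$1=\langle p,z'\rangle=\langle Wp,\hat z'\rangle\qquad\text{for all }p\in(\nabla F+\partial_xH)\times(\nabla G+\partial_yH),$$

with all terms evaluated at $z(r)$. This set is nonempty because the slopes are finite. Therefore $1\le\mu(r)\|\hat z'(r)\|$.

The coordinates of $\hat z$ are bounded and monotone, so $\|\hat z'\|$ is integrable near zero. Thus $\mu$, given the value $0$ at $r=0$, is a gauge. In the polynomial case $\mu(r)\sim ar^{\vartheta_0}$ with $0<\vartheta_0<1$. Any rational $\vartheta\in(\vartheta_0,1)$ works after decreasing $\eta$. □

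The next result replaces (3). Although $S_1(x,y')$ need not be close to $S_1(x,y)$, the lower bound (10) survives the change of point up to a modulus.

**Proposition 3.5** *Suppose that Assumption 3.2 holds.*

(i) *There is a modulus $\omega$, depending only on the data, the kernels and $\Phi(z^0)$, with the following property. For each $c\in\mathbb R$ there are a gauge $\chi$ and a constant $C$ such that*

$$\chi(\Phi(x,y)-c)\le S_1(x,y')+S_2(x,y)+C\omega(\|y-y'\|)\tag{11}$$

*whenever $(x,y),(x,y')\in K$ and $c\le\Phi(x,y)\le c+\eta$.*

(ii) *In the polynomial case, if $(\mathrm M_\nu)$ holds with $0\le\nu<1$, then for each $c$ inequality (11) holds for some gauge with $\omega(t)=t^\varepsilon$ and some $\varepsilon\in(\nu,1]$.*

(iii) *Under $(\mathrm M_1)$, inequality (11) holds with $\omega(t)=t$.*

**Proof** For given $c$, take $\chi_c:[0,\eta_c]\to\mathbb R_+$ from Lemma 3.4. Let $T_c$ be the compact set of triples $(x,y,y')$ with $(x,y),(x,y')\in K$ and $c\le\Phi(x,y)\le c+\eta_c$. On $T_c$, the function

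$$\Gamma(x,y,y')=\chi_c(\Phi(x,y)-c)-S_1(x,y')-S_2(x,y)$$

is upper semicontinuous and at most $\chi_c(\eta_c)$. By (10), it is nonpositive where $y=y'$. Compactness therefore shows that

$$\omega_c(t)=\sup\big(\{0\}\cup\{\Gamma(x,y,y'):(x,y,y')\in T_c,\ \|y-y'\|\le t\}\big)$$

is a bounded modulus. By definition, (11) holds at level $c$ with $\chi_c$, $\omega_c$ and $C=1$.

(i) Countably many of the intervals $[c,c+\eta_c)$ cover $\mathbb R$. Indeed, the union of the open intervals $(c,c+\eta_c)$ is the union of countably many of them. The points $c$ outside this union have pairwise disjoint intervals, so they are countable too.

Call the chosen levels $c_j$, and set

$$\omega=\sum_j2^{-j}\,\frac{\omega_{c_j}}{\chi_{c_j}(\eta_{c_j})}.$$

The series converges uniformly, so $\omega$ is a modulus. If $c\in[c_j,c_j+\eta_{c_j})$, then (11) at level $c_j$ implies (11) at level $c$ with $\eta=c_j+\eta_{c_j}-c$, because $\chi_{c_j}$ is nondecreasing.

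(iii) Under $(\mathrm M_\nu)$ with $\nu>0$, Lemma 2.1(iii) and the boundedness of $W_h$ on $K$ give $S_1(x,y)\le S_1(x,y')+C\|y-y'\|^\nu$. Hence $\omega_c(t)\le Ct^\nu$. Take $\nu=1$.

(ii) Take $\chi_c(r)=r^\vartheta$. Then $\omega_c$ is a bounded definable modulus, so $\omega_c(t)\le Ct^\varepsilon$ for some $\varepsilon\in(0,1]$. This proves the case $\nu=0$.

For $0<\nu<1$, choose $\vartheta'\in(\vartheta,1)$ with $\varepsilon:=\nu\vartheta'/\vartheta\le1$. Decrease $\eta$ so that $r^{\vartheta'}\le r^\vartheta/2$ on $[0,\eta]$. Write $r=\Phi(x,y)-c$, $t=\|y-y'\|$ and $S=S_1(x,y')+S_2(x,y)$. We have shown that $r^\vartheta\le S+Ct^\nu$. If $S<r^{\vartheta'}$, then $r^\vartheta\le2Ct^\nu$, and so $r^{\vartheta'}\le Ct^\varepsilon$. In either case $r^{\vartheta'}\le S+Ct^\varepsilon$. □

By (9) and the boundedness of $\tau_k$, we can fix $\Lambda\ge1$ with $d_k\le\Lambda g_k$ for all $k$.

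**Lemma 3.6** *Suppose that (11) holds at $c=\Phi^*$ with a modulus $\omega$, and let $I=\{k:\omega(d_k)>\Lambda g_k\}$. Then*

$$\sum_{k\notin I}d_k<\infty,\qquad\text{and}\qquad d_k\le C\tau_k\omega(d_k)\quad\text{for }k\in I.$$

**Proof** The second assertion follows from (9). For the first, put $E_k=J_k-\Phi^*$, which decreases to zero, and $r_{k+1}=\Phi(z^{k+1})-\Phi^*$. Consider $k\notin I$ so large that $E_k\le\eta$. We may assume $\Delta_k>0$, since otherwise $d_k=0$.

If $r_{k+1}\le E_k/2$, then (8) gives

$$E_k/2\le E_k-r_{k+1}=\Delta_k+\tfrac{1+\varrho}2e_k\le C\Delta_k.$$

Consequently $d_k\le C\sqrt{\Delta_k}\le C\Delta_k/\sqrt{E_k}$.

If $r_{k+1}>E_k/2$, we apply (11) to $(x^{k+1},y^{k+1},y^k)$, noting that $r_{k+1}\le E_k\le\eta$. By (9) and $k\notin I$, we obtain $\chi(E_k/2)\le Cg_k$. Consequently

$$d_k\le C\tau_kg_k=C\Delta_k/g_k\le C\Delta_k/\chi(E_k/2).$$

Since $\Delta_k=E_k-E_{k+1}$, in both cases

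$$d_k\le C\int_{E_{k+1}}^{E_k}\Big(\frac1{\sqrt r}+\frac1{\chi(r/2)}\Big)dr.$$

These integrals have a finite sum. □

We can now prove the main theorem.

**Theorem 3.7** *Suppose that Assumptions 3.1 and 3.2 hold, and let $\{z^k\}$ be generated by Algorithm 1. Then*

$$\sum_{k=0}^\infty\|z^{k+1}-z^k\|<\infty$$

*in each of the following situations.*

(i) *$\sum_k\tau_k\omega(\tau_k)<\infty$, where $\omega$ is the modulus of Proposition 3.5(i).*

(ii) *The polynomial case holds, $H$ satisfies $(\mathrm M_\nu)$ for some $\nu\in[0,1)$ (no condition if $\nu=0$), and*

$$\sum_k\tau_k^p<\infty\qquad\text{for every }p>\frac1{1-\nu}.\tag{12}$$

(iii) *$H$ satisfies $(\mathrm M_1)$.*

*If moreover $\sum_k\tau_k=\infty$, the limit of $\{z^k\}$ is partially critical, and under (R) it is a critical point of (1).*

**Proof** We apply Lemma 3.6 with the modulus from the corresponding part of Proposition 3.5. It remains to sum $d_k$ over $I$.

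In case (i), $\omega(d_k)\to0$. Hence $d_k\le C\tau_k\omega(d_k)\le\tau_k$ for large $k\in I$. Substituting this bound back gives $d_k\le C\tau_k\omega(\tau_k)$, which is summable.

In case (ii) with $\varepsilon<1$, the inequality $d_k\le C\tau_kd_k^\varepsilon$ gives $d_k\le(C\tau_k)^{1/(1-\varepsilon)}$ for $k\in I$. This is summable by (12), because $\varepsilon>\nu$.

In case (ii) with $\varepsilon=1$, and in case (iii), the set $I$ is empty by the choice of $\Lambda$.

The last assertion is Proposition 3.3. □

**Remark 3.8** (i) Nonsummable steps as in Theorem 3.7(i) always exist. Choose small $t_j\downarrow0$ with $\omega(t_j)\le2^{-j}$, and use the step $t_j$ for $\lceil1/t_j\rceil$ iterations. The modulus is not explicit in general. By contrast, $\tau_k=\tau_0/(k+1)$ satisfies (12) for every $\nu$.

(ii) Theorem 3.7(iii) contains [13, Theorem 3.11]. The kernels there are essentially smooth and have Lipschitz gradients on bounded sets. This forces full domains, so they are of Euclidean type. Assumption 3.2(ii), (iv) of [13] makes $H$ admissible, with domain $\operatorname{dom}w\times\mathcal D_y$, and gives $(\mathrm M_1)$. The step sizes there are bounded away from zero, hence comparable and nonsummable. Case (iii) is close in spirit to [13, 14, 18]; the main new content lies in cases (i) and (ii).

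The theorem concerns each run separately, so the step sizes may depend on the iterates. The following rule keeps them constant as long as the path is no longer than a chosen number $M$.

**Corollary 3.9** *Suppose that Assumption 3.1 and the polynomial case of Assumption 3.2 hold. Fix $M>0$, $0<\bar\tau<1/L_h$ and $0<\bar\sigma<1/L_\psi$, and use*

$$(\tau_k,\sigma_k)=(\bar\tau,\bar\sigma)\,(k+1)^{-\gamma_k},\qquad\gamma_k=1-\frac{M}{\max\{M,\ \sum_{j<k}d_j\}}.$$

*Then $\{z^k\}$ has finite length, $\sup_k\gamma_k<1$, and the limit is partially critical. Under (R), it is critical.*

**Proof** If the length were infinite, then $\gamma_k\to1$, and (12) would hold with $\nu=0$. This contradicts Theorem 3.7(ii). Hence the length is finite, $\sup_k\gamma_k<1$, and $\sum\tau_k=\infty$. Proposition 3.3 completes the proof. □

## 4 Sharpness of the step size conditions

We now show that (12) cannot be weakened for nonincreasing steps. Nonconvergence of block methods without proximal terms is known from [6, 19], and spiralling gradient curves from [1]. Here the objective is semialgebraic, and failure occurs for every sufficiently slowly decaying sequence of steps. The construction was suggested by gradient flows restricted to a distribution of directions, for which Łojasiewicz's length estimate can fail [10].

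Identify $\mathbb R^2$ with $\mathbb C$. In this section a bar denotes conjugation. Write

$$x=(s,u),\quad y=(t,v)\in\mathbb R\times\mathbb C,\qquad\langle u,v\rangle=\operatorname{Re}(u\bar v),\qquad A(u,v)=\operatorname{Im}(u\bar v).$$

Fix a rational $\nu\in[0,1)$ and an odd integer $b\ge1$, with $b=1$ if $\nu=0$. Let $\Theta(r)=r^2+\frac14$ for $0\le r\le\frac12$ and $\Theta(r)=r$ for $r\ge\frac12$. Put

$$\ell(t,a)=\sqrt{t^2+(1+a)^2},\qquad q(t,a)=\Theta(\ell(t,a))-(1+a),$$

$$P(e)=\frac{e_+^{1+\nu}}{1+\nu},\qquad R(u)=\big(|u|-\tfrac12\big)_+^2.$$

We take $h=\psi=\frac12\|\cdot\|^2$ and

$$F(x)=R(u),\qquad G(y)=R(v),\qquad H(x,y)=P\big(q(t,A(u,v))-s\big)+\frac{s^{b+1}}{b+1}-\langle u,v\rangle.\tag{13}$$

These functions are semialgebraic, and one can take $L_h=L_\psi=2$. The function $q$ is convex with a Lipschitz gradient, $A$ is bilinear, and $P$ is convex and nondecreasing. Hence $H$ is biconvex. If $\nu>0$, then $\nabla H$ is locally $\nu$-Hölder, so (R) and $(\mathrm M_\nu)$ hold.

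Let $V(u)=R(u)-\frac12|u|^2+\frac14$. Then $V(u)=\frac12(|u|-1)^2$ for $|u|\ge\frac12$, and $V(u)\ge\frac18$ otherwise. We have

$$\Phi+\tfrac12=P(q-s)+\frac{s^{b+1}}{b+1}+V(u)+V(v)+\tfrac12|u-v|^2.\tag{14}$$

On a sublevel set this bounds $s,u,v$, and then also $t$, because $q(t,a)\ge|t|-1-a$. Thus Assumption 3.1 holds. The minimizers form the circle $\{s=t=0,\ u=v,\ |u|=1\}$. The open set

$$U=\{\Phi<-\tfrac38,\ s>0,\ t>0,\ A(u,v)>0\}$$

contains points arbitrarily close to this circle.

The mechanism is as follows. The penalty $P$ lets $s$ fall only slightly below $q$ in one iteration. Turning $u$ ahead of $v$ lowers $q$, and $v$ then follows $u$.

**Theorem 4.1** *Let $\delta=\nu(b+1)/(b-\nu)$. Suppose that $0<\tau_k,\sigma_k\le\frac14$, that $\kappa^{-1}\le\tau_k/\sigma_k\le\kappa$, and that*

$$\sum_k\tau_k(k+1)^{-\delta}=\infty.\tag{15}$$

*For every $z^0\in U$, the sequence generated by (2) for the data (13) is bounded and does not converge. In fact, every point of the unit circle is a cluster point of $v^k/|v^k|$.*

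**Proof** By Lemma 3.2, the sequence is bounded, $d_k\to0$, and $\Phi(z^k)<-\frac38$. Thus (14) gives $\frac12<|u^k|,|v^k|<\frac32$. If $\nu=0$, it also gives $|s^k|<\frac12$.

*Step 1: optimality conditions.* We have $\partial_aq\le0$ everywhere. For $t>0$ and $a\ge0$,

$$0<q\le t,\qquad\partial_tq=t/\ell,\qquad\partial_aq=-q/\ell,\qquad\ell\ge1.\tag{16}$$

Also $\nabla R(u)=c(u)u$, where $c(u)=2-1/|u|\in(0,2)$ for $|u|>\frac12$. Put

$$a_k=A(u^k,v^k),\qquad a_k'=A(u^{k+1},v^k),\qquad q_k=q(t^k,a_k),\qquad q_k'=q(t^k,a_k').$$

Since $\nabla_uA=iv$ and $\nabla_vA=-iu$, there are $\lambda_k\in\partial P(q_k'-s^{k+1})$ and $\mu_k\in\partial P(q_{k+1}-s^{k+1})$ such that

$$s^{k+1}+\tau_k(s^{k+1})^b=s^k+\tau_k\lambda_k,\qquad t^{k+1}+\sigma_k\mu_k\,\partial_tq(t^{k+1},a_{k+1})=t^k,\tag{17}$$

$$\begin{aligned}u^{k+1}&=(1-\tau_kc(u^k))u^k+\tau_k(1+i\xi_k)v^k,\\ v^{k+1}&=(1-\sigma_kc(v^k))v^k+\sigma_k(1-i\zeta_k)u^{k+1}.\end{aligned}\tag{18}$$

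Here $\xi_k=-\lambda_k\partial_aq(t^k,a_k')$ and $\zeta_k=-\mu_k\partial_aq(t^{k+1},a_{k+1})$. The numbers $\lambda_k,\mu_k,\xi_k,\zeta_k$ are all nonnegative. From (18),

$$\begin{aligned}a_k'&=(1-\tau_kc(u^k))a_k+\tau_k\xi_k|v^k|^2,\\ a_{k+1}&=(1-\sigma_kc(v^k))a_k'+\sigma_k\zeta_k|u^{k+1}|^2.\end{aligned}\tag{19}$$

Hence $a_k,a_k'>0$ and $a_k\le2a_k'$. By (17), we have $s^k>0$ and $0<t^{k+1}\le t^k$. By (16) and (17), $\sigma_k\zeta_k\le t^k-t^{k+1}$, so

$$\sum_k\sigma_k\zeta_k<\infty.\tag{20}$$

We claim that $\sum\sigma_ka_k'=\infty$. In Steps 2 and 3 we assume the contrary.

*Step 2: a summability bound for $s^k$.* Since $\tau_ka_k\le2\kappa\sigma_ka_k'$, the terms $\tau_kc(u^k)a_k$ and $\sigma_kc(v^k)a_k'$ in (19) are summable. The sequence $a_k$ is bounded, so summing (19) gives

$$\sum_k\tau_k\xi_k<\infty,\qquad\sum_k\epsilon_k<\infty,\quad\text{where }\epsilon_k=|a_k'-a_k|+|a_{k+1}-a_k'|.$$

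If $\lambda_k>0$, then $q_k'\ge s^{k+1}$. Since $\ell$ is bounded along the iterates, (16) gives $\lambda_ks^{k+1}\le C\xi_k$ for all $k$. Multiplying the first equation of (17) by $s^{k+1}$, we get

$$\tau_k(s^{k+1})^{b+1}\le C\tau_k\xi_k+\tfrac12\big((s^k)^2-(s^{k+1})^2\big).$$

Therefore

$$\sum_k\tau_k(s^{k+1})^{b+1}<\infty.\tag{21}$$

*Step 3: a lower bound for $s^k$.* Put $w_k=\min\{s^k,q_k\}$ and $w_k'=\min\{s^{k+1},q_k'\}$. Both are positive. By (16), $|\partial_a\log q|\le1$ for $a\ge0$. It follows that

$$w_k\le\exp(|a_k'-a_k|)\min\{s^k,q_k'\},\qquad w_k'\le\exp(|a_{k+1}-a_k'|)\,w_{k+1}.\tag{22}$$

For the second inequality, note that $\mu_k=0$ implies $t^{k+1}=t^k$, whereas $\mu_k>0$ implies $w_{k+1}=s^{k+1}\ge w_k'$.

Suppose that $w_k'<\min\{s^k,q_k'\}$. Then $w_k'=s^{k+1}$, and this number is smaller than both $s^k$ and $q_k'$. By (17),

$$(q_k'-s^{k+1})^\nu=\lambda_k<(s^{k+1})^b.\tag{23}$$

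If $\nu=0$, (23) is impossible. Then (22) gives $w_{k+1}\ge\exp(-\epsilon_k)w_k$ for all $k$, so $\inf_kw_k>0$.

If $\nu>0$, put $N=b/\nu>1$. By (23), for every $k$ we have

$$\min\{s^k,q_k'\}\le w_k'+(w_k')^N.$$

Convexity of $w\mapsto w^{1-N}$ gives $w^{1-N}\le(w+w^N)^{1-N}+N-1$. Combining these two inequalities with (22), we obtain

$$w_{k+1}^{1-N}\le\exp\big((N-1)\epsilon_k\big)\big(w_k^{1-N}+N-1\big).$$

Since $\sum\epsilon_k<\infty$, it follows that $w_{k+1}^{1-N}\le C(k+1)$. Note that $(b+1)/(N-1)=\delta$.

In both cases $(s^{k+1})^{b+1}\ge w_{k+1}^{b+1}\ge C^{-1}(k+1)^{-\delta}$. Thus (21) contradicts (15), and the claim is proved.

*Step 4: rotation.* Let $\phi_k\in(-\pi,\pi]$ be the argument of $v^{k+1}/v^k$. Since $d_k\to0$, we have $\phi_k\to0$. By (18),

$$|v^k|\,|v^{k+1}|\sin\phi_k=\sigma_ka_k'-\sigma_k\zeta_k\langle u^{k+1},v^k\rangle.$$

For large $k$, the angle $\phi_k$ therefore equals the right-hand side times a factor lying between two positive constants. The first term is positive and nonsummable, while the second is absolutely summable by (20). Hence $\sum\phi_k=+\infty$. As $\phi_k\to0$, the partial sums cluster at every value modulo $2\pi$. □

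**Corollary 4.2** *Let $0\le\nu<1$, and let $\tau_k=\sigma_k$ be a positive nonincreasing sequence. Consider all semialgebraic problems with $h=\psi=\frac12\|\cdot\|^2$ that satisfy Assumption 3.1, (R), $(\mathrm M_\nu)$ and $\tau_0\max\{L_h,L_\psi\}<1$. The following are equivalent.*

(i) *Condition (12) holds.*

(ii) *On every such problem, every sequence generated by (2) from a point of $\operatorname{dom}H$ has finite length.*

(iii) *On every such problem, every such sequence converges.*

*For $\tau_k=\tau_0(k+1)^{-\gamma}$ with $\gamma\ge0$, these statements hold if and only if $\gamma+\nu\ge1$.*

**Proof** Theorem 3.7 gives (i) ⇒ (ii), and (ii) ⇒ (iii) is immediate.

Assume (iii) and fix $p>1/(1-\nu)$. Choose a rational $\nu_1$ with $\nu<\nu_1<1-1/p$. Then choose an odd $b$ so large that

$$\delta=\frac{\nu_1(b+1)}{b-\nu_1}<1-\frac1p.$$

Multiply the data (13), formed with $\nu_1$, by $1/(4\tau_0)$. The resulting problem belongs to the stated class. Its iterates are those of (13) with steps $\tau_k/(4\tau_0)\le\frac14$.

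Since they converge, Theorem 4.1 gives $\sum_j\tau_j(j+1)^{-\delta}<\infty$. By monotonicity,

$$(k+1)^{1-\delta}\tau_k\le\sum_{j\le k}\tau_j(j+1)^{-\delta}\le C.$$

As $p(1-\delta)>1$, we conclude that $\sum\tau_k^p<\infty$. The last assertion is (12) written for power steps. □

**Remark 4.3** (i) For every rational $\nu\in(0,1)$, a large $b$ gives $\delta\le1$. Then (15) holds for all steps bounded away from zero, however they are selected. Thus, with the step sizes of [13, Theorem 3.11], condition (3) cannot be replaced by any Hölder condition with exponent below one.

(ii) For $\nu=0$ in (13), condition (15) is just $\sum\tau_k=\infty$. Hence the partial chain rule cannot be deleted from Assumption 3.2(b).

## 5 Conclusions

The Lipschitz condition on the coupling term in the global convergence theorem for ASABP can be replaced by a decay condition on the step sizes. For KL objectives satisfying (R), suitable nonsummable steps always exist. For data definable in a polynomially bounded structure and satisfying the partial chain rule, harmonic steps or the rule of Corollary 3.9 suffice, without differentiability of the coupling. Among nonincreasing steps, (12) is the exact condition for convergence on the semialgebraic class satisfying (R) and $(\mathrm M_\nu)$. Burg's entropy, coupling domains that are not products, and incomparable step sizes in the two blocks are not covered by these results.
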